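# Limits of Model Selection through Degrees of Freedom for Hierarchical Composite Absolute Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Composite Absolute Penalties (CAP) built from $L_1$ and $L_\infty$ norms have piecewise linear regularization paths and an unbiased estimate of their degrees of freedom. It is natural to plug this estimate into an information criterion and minimize over the path. We study how far this method extends, in the Gaussian linear model with $n$ observations, unit noise variance and an arbitrary fixed design.

The method can fail for the hierarchical penalty on main effects and two-way interactions. With $d\ge n^4\log^5n$ main effects, we construct a design for which one fixed point of the path has risk at most 3 and, with probability tending to one, selects the true model. Yet AIC and BIC choose an estimate whose loss is almost $n$. When $d\ge n^7$, the path contains a point that nearly interpolates the noise and has at most two estimated degrees of freedom. These are worst-case designs: they are highly collinear, and their interaction columns are not products of main effect columns.

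In the other direction, we prove an oracle inequality for every design and every polyhedral norm. It rules out such failures for tree hierarchies on $p$ variables with $\log p=o(\sqrt n)$, so at polynomial size the loops of the hierarchy are responsible. Over all $L_1/L_\infty$ CAP penalties it gives a threshold of exact order: the excess risk of AIC is $o(n)$ when the group sizes add up to $o(n^2)$, and can be of order $n$ when they add up to $O(n^2)$.

## 1 Introduction

A regularization method produces a path of estimates, and a second procedure has to choose among them. Information criteria are attractive for this purpose because they need no refitting. They do need a measure of the complexity of each estimate. For penalized least squares, the usual measure is the divergence of the fit, which is unbiased for the degrees of freedom at each fixed value of the regularization parameter (Stein, 1981; Zou et al., 2007; Tibshirani and Taylor, 2012).

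Zhao, Rocha and Yu (2006) introduced the CAP family for grouped and hierarchical selection. For nonoverlapping $L_\infty$ groups they computed the divergence and used it in BIC and $\mathrm{AIC}_C$. They asked for a hierarchical counterpart, expecting it to lead to criteria that select models consistently. Their examples of hierarchies were a wavelet tree and the ANOVA graph of main effects and interactions. The loops of the latter appeared there as an obstacle to computation.

The main contribution of this paper is to show that loops are also a statistical obstacle. An unbiased estimate is available for every hierarchy. For the ANOVA graph, however, there are designs of polynomial size on which it collapses at a data-dependent point of the path, where the fit has absorbed nearly all of the noise. An information criterion prefers that point to the true model. We also prove that this cannot happen for trees of polynomial size, and we determine the order of the smallest CAP penalty for which it can.

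The downward bias of a minimized risk estimate is well known. Breiman (1992) discussed it for all-subsets regression, and Tibshirani and Rosset (2019) studied it systematically; see also Cauchois et al. (2021). Guarantees exist for ordered linear smoothers (Kneip, 1994), soft thresholding (Donoho and Johnstone, 1995) and the Lasso with Gaussian designs (Miolane and Montanari, 2021). Bellec and Zhang (2021) cover finite families of Lipschitz estimators, which does not include a whole path. On the negative side, Kaufman and Rosset (2014) showed that degrees of freedom need not be monotone along a path, and Mairal and Yu (2012) built exponentially long Lasso paths for a specially chosen response. Our examples concern a single convex path and a typical Gaussian response. We know of no published example of that kind with excess risk of order $n$.

Section 2 defines the penalties and criteria. Section 3 presents the examples, and Section 4 the oracle inequality. Section 5 discusses what remains open. Proofs are in the appendices.

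## 2 Piecewise Linear CAP Penalties

### 2.1 Definitions

We observe $Y=\mu+g$, where $\mu=X\beta^*$, the matrix $X\in\mathbb R^{n\times p}$ is fixed, and $g\sim\mathcal N(0,I_n)$. Given groups $\mathcal G_k$ that cover the variables, the CAP penalty and estimate are

$$T(\beta)=\big\|\big(\|\beta_{\mathcal G_k}\|_{\gamma_k}\big)_k\big\|_{\gamma_0},\qquad \hat\beta(\lambda)\in\arg\min_\beta\ \tfrac12\|Y-X\beta\|^2+\lambda T(\beta).$$

All exponents belong to $\{1,\infty\}$, so $T$ is a polyhedral norm. Its *size* is $S=\sum_k|\mathcal G_k|$. The fit $\hat\mu(\lambda)=X\hat\beta(\lambda)$ is unique. We write

$$\mathrm{RSS}(\lambda)=\|Y-\hat\mu(\lambda)\|^2,\qquad R(\lambda)=\mathbb E\|\hat\mu(\lambda)-\mu\|^2 .$$

A hierarchy is a directed acyclic graph on the variables. Let $D(j)$ consist of $j$ and its descendants. The hierarchical penalty, equation (9) of Zhao et al. (2006) with $L_\infty$ group norms, is

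$$T(\beta)=\sum_{j=1}^p\|\beta_{D(j)}\|_\infty .\tag{1}$$

In the *ANOVA hierarchy* there are $d$ main effects, and each pair of them has one interaction as a common child. Thus $p=d(d+1)/2$. The hierarchy specifies the penalty only, and puts no restriction on the columns of $X$.

A set of variables is *closed* if it contains the ancestors of its members. For $u\ge0$, let $\beta^u$ have coordinates $\mathrm{sign}(\beta_j)\mathbf 1\{|\beta_j|>u\}$, and let $A_u$ be the smallest closed set containing its support. Then the penalty (1) satisfies

$$\beta=\int_0^\infty\beta^u\,du,\qquad T(\beta)=\int_0^\infty|A_u|\,du .\tag{2}$$

This is its representation as a Lovász extension (Bach, 2010).

### 2.2 Degrees of freedom and information criteria

The polytope $K=\{X\beta:T(\beta)\le1\}$ is the unit ball of a norm $\|\cdot\|_K$ on the column space of $X$. For $x\neq0$ in that space, let $k(x)$ be the dimension of the linear span of the smallest face of $K$ containing $x/\|x\|_K$. Put $k(0)=0$ and

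$$\widehat{\mathrm{df}}(\lambda)=k(\hat\mu(\lambda)).$$

Let $K^\circ=\{r:r'X\beta\le T(\beta)\text{ for all }\beta\}$. The normal cone of $K^\circ$ at $r$ is generated by the face $F(r)=\{x\in K:r'x=1\}$. By the KKT conditions, $\hat\mu(\lambda)$ is the projection of $Y$ on $tK$ for $t=\|\hat\mu(\lambda)\|_K$. For $\lambda>0$, the residual is the projection of $Y$ on $\lambda K^\circ$. Hence

$$\widehat{\mathrm{df}}(\lambda)\le\dim\big(\text{normal cone of }K^\circ\text{ at }(Y-\hat\mu(\lambda))/\lambda\big).\tag{3}$$

For fixed $\lambda>0$ and almost every $Y$, equality holds in (3), and the fit is locally affine with derivative the projection on the span of that cone (compare Tibshirani and Taylor, 2012). So $\widehat{\mathrm{df}}$ is the divergence of the fit, and Stein's lemma gives

$$\mathrm{df}(\lambda):=\mathbb E\,g'(\hat\mu(\lambda)-\mu)=\mathbb E\,\widehat{\mathrm{df}}(\lambda).$$

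For nonoverlapping $L_\infty$ groups and $X$ of full column rank, this is the estimate of Zhao et al. (2006).

For the penalty (1), with $X_j$ the $j$-th column of $X$,

$$r\in K^\circ\iff\sum_{j\in A}\big(|X_j'r|-1\big)\le0\quad\text{for every closed set }A.\tag{4}$$

Sufficiency follows from (2). For necessity, take $\beta=\mathrm{sign}(X'r)$ on $A$ and zero elsewhere.

The criteria we study choose

$$\hat\lambda\in\arg\min_{\lambda\ge0}\ \big\{\mathrm{RSS}(\lambda)+\kappa\,\widehat{\mathrm{df}}(\lambda)\big\}.\tag{5}$$

The value $\kappa=2$ gives AIC, which here equals $C_p$ and Stein's unbiased risk estimate up to a constant. The value $\kappa=\log n$ gives BIC. A minimizer exists because the path is compact and $k$ is lower semicontinuous. Below, $C$ denotes a universal constant and $C_\eta$ a constant depending only on $\eta$.

## 3 Designs on Which Information Criteria Fail

### 3.1 The ANOVA hierarchy

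**Theorem 1** *Fix $\eta\in(0,1)$. Let $T$ be the penalty (1) for the ANOVA hierarchy with $d=d_n\ge n^4\log^5n$ main effects. For all large $n$ there are a design $X$ and a vector $\beta^*$, supported on one main effect, such that $R(1)\le3$ and the following hold with probability tending to one.*

*(a) $\hat\beta(1)$ is unique and has the same support as $\beta^*$.*

*(b) For some $\lambda>0$,*

$$\mathrm{RSS}(\lambda)\le\eta n\qquad\text{and}\qquad\widehat{\mathrm{df}}(\lambda)\le2+C_\eta\frac{n^3\log n}{\sqrt d}.$$

*In particular, $\widehat{\mathrm{df}}(\lambda)\le2$ if $d\ge n^7$.*

*(c) If $0\le\kappa\le\log n$, every minimizer in (5) selects a wrong model and satisfies*

$$\|\hat\mu(\hat\lambda)-\mu\|^2\ge(1-\eta)n .$$

*If $d\ge n^7$, the same is true for any given nonnegative sequence $\kappa=o(n)$.*

Unpenalized least squares has risk at most $n$. The criterion therefore gives up essentially all the benefit of regularization, although the path contains the true model.

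The effect does not depend on how degrees of freedom are counted at breakpoints. We bound the right side of (3), and such a bound persists in a neighborhood of $(Y,\lambda)$. Estimating the variance does not help either. For a criterion $n\log\mathrm{RSS}+\mathrm{pen}(\widehat{\mathrm{df}})$ with the AIC, $\mathrm{AIC}_C$ or BIC penalty, the point in (b) has $\mathrm{pen}=o(n)$. Any point that scores as well has $\mathrm{RSS}\le(1+o(1))\eta n$.

### 3.2 Other members of the family

**Theorem 2** *Fix $\eta\in(0,1)$. For all large $n$, each of the following classes contains a penalty with the properties stated below:*

*(i) CAP penalties with $\gamma_0=\infty$, all $\gamma_k=1$, groups of at most four variables, and size $S\le C_\eta n^2$;*

*(ii) CAP penalties with $\gamma_0=1$, two nonoverlapping $L_\infty$ groups, and $\log p\le C_\eta n$.*

*There are a design and a vector $\beta^*$ with one nonzero entry such that $R(1)\le3$ and $\mathrm{df}(1)\le2$. With probability tending to one, some $\lambda>0$ has $\mathrm{RSS}(\lambda)\le\eta n$ and $\widehat{\mathrm{df}}(\lambda)\le2$. For any given nonnegative sequence $\kappa=o(n)$, we have $\|\hat\mu(\hat\lambda)-\mu\|^2\ge(1-\eta)n$ with probability tending to one.*

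Section 4 shows that both size bounds have the smallest possible order.

### 3.3 Constructing the designs

The idea is to make CAP imitate ridge regression on the noise, with the parabola replaced by a very fine polygon. Each fitted coordinate is then a staircase function of the corresponding observation, and it contributes a degree of freedom only when it lies on a rising part of the staircase. As $\lambda$ varies, the coordinates cross the steps at unrelated speeds. If the steps are exponentially small, at some moment all coordinates lie on flat parts together.

Consider functions

$$\varphi(\theta)=\max_{(s,E)\in\Gamma}(s\theta-E),$$

where $\Gamma\subset\mathbb Z\times\mathbb R$ is finite and $E\ge s^2/2$ on $\Gamma$. Call an integer $s$ *exact* if $(s,s^2/2)\in\Gamma$. We say that $\varphi$ is a *$(W,\omega)$-parabola* if $0$ is exact and at most $\omega W$ even integers in $[-W,W]$ are not exact.

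Put $m=n-2$, label the observations $0,1,\dots,m,*$, and let $e_0$ be the first unit vector. For $\theta=(\theta_1,\dots,\theta_m,\theta_*)$ define

$$\psi(\theta)=\sum_{i=1}^m\varphi(\theta_i)+b\,\theta_*-b^2,\qquad b=Q\sqrt{\eta m},\qquad Q=\frac W{\log n}.$$

A pair $(T,X)$ *represents* $\varphi$ if $e_0$ is a column of $X$, if $K^\circ\subset\{r:r_0\le1\}$, and if

$$(1,\theta)\in K^\circ\iff\psi(\theta)\le0\qquad\text{whenever }\|\theta\|\le W^2 .\tag{6}$$

**Proposition 1** *Fix $\eta\in(0,1/4)$. Suppose that for each large $n$ the pair $(T,X)$ represents a $(W,\omega)$-parabola, where $W\ge n^2(20/\eta)^n$ and $\omega\log n\to0$. Let $\mu=Me_0$, with $M$ sufficiently large given $(T,X)$. Then $R(1)\le3$ and $\mathrm{df}(1)\le2$ for large $n$. With probability tending to one, some $\lambda>0$ satisfies*

$$\mathrm{RSS}(\lambda)\le6\eta n,\qquad\widehat{\mathrm{df}}(\lambda)\le2+n\omega\log^2n .$$

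It remains to represent exponentially many steps with polynomially many variables. For the ANOVA hierarchy, (4) is the selection problem of Rhys (1970), a form of minimum cut. It can express the maximum of a quadratic in binary variables whose cross terms are nonnegative. The obvious binary expansion of $s\theta-s^2/2$ has cross terms of the wrong sign. The next lemma gives a form with the right sign, at the cost of a few digit values.

**Lemma 1** *Let $a\ge2$ and $L\ge1$ be integers. Put $B=4a^2+1$ and $q=2a^2-2a$. For $u,v\in\{-q,\dots,q\}^L$, indexed by $0,\dots,L-1$, let*

$$s=\sum_jB^j(u_j-v_j),\qquad E=\sum_jB^{2j}(u_j^2+v_j^2)-2\sum_{i\ne j}B^{i+j}u_iv_j .$$

*These pairs $(s,E)$ define a $(B^L-1,\ L/a)$-parabola.*

The use of two opposed families of variables with geometric weights follows the parametric minimum cuts with exponentially many breakpoints of Carstensen (1983) and Mulmuley (1999). Here many breakpoints would not be enough. They must be evenly spread and carry almost all of the curvature, which is what Lemma 1 ensures.

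## 4 Choosing the Regularization Parameter for Smaller Penalties

Let $N$ be the least number of subspaces such that every $x$ in the column space of $X$ lies in one of them of dimension at most $k(x)$. The spans of the faces of $K$ form such a family. The following bound depends on $N$ only through $\sqrt{\log N}$.

**Theorem 3** *Let $T$ be any polyhedral norm, and let $X$ and $\beta^*$ be arbitrary. For $2\le\kappa\le n$ and $0<\varepsilon\le1/4$,*

$$\begin{aligned}(1-\varepsilon)\,\mathbb E\|\hat\mu(\hat\lambda)-\mu\|^2\le{}&\inf_{\lambda>0}\big\{R(\lambda)+(\kappa-2)\,\mathrm{df}(\lambda)\big\}+(2+6\varepsilon-\kappa)_+\,n\\&+C\Big(\sqrt{\frac{\log N}\varepsilon}+\frac{\log n}{\varepsilon^2}\Big).\end{aligned}$$

**Lemma 2** *For every design, $\log N$ is at most*

*(a) $CS$, for an $L_1/L_\infty$ CAP penalty of size $S$;*

*(b) $Cn\log(2p)$, for nonoverlapping $L_\infty$ groups with $\gamma_0=1$;*

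*(c) $Cn\log^2(2p)$, for the penalty (1) on a forest of rooted trees;*

*(d) $C(d+n)\log(2p)$, for the penalty (1) on the ANOVA hierarchy.*

**Corollary 1** *For AIC, with any polyhedral norm, any design and $n\ge2$,*

$$\mathbb E\|\hat\mu(\hat\lambda)-\mu\|^2\le\inf_{\lambda>0}R(\lambda)+Cn^{1/3}(\log N+n\log n)^{1/3}.$$

Table 1 combines these bounds with the examples. For $4\le\kappa\le n$, Theorem 3 with $\varepsilon=1/4$ has remainder $C(\sqrt S+\log n)$. Theorem 2(i) shows that the term $\sqrt S$ cannot be replaced by one of smaller order.

| Penalty | Excess risk is $o(n)$ for all designs if | Excess risk can be of order $n$ with |
|---|---|---|
| Nonoverlapping $L_\infty$ groups | $\log p=o(n)$ | $\log p=O(n)$ |
| Tree hierarchy | $\log p=o(\sqrt n)$ | not determined |
| ANOVA hierarchy | $d\log d=o(n^2)$ | $d\ge n^4\log^5n$ |
| All $L_1/L_\infty$ CAP penalties | $S=o(n^2)$ | $S=O(n^2)$ |

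Table 1: Excess risk of AIC, minimized over the whole path, relative to the best fixed $\lambda$.

## 5 Discussion

Unbiasedness of a degrees of freedom estimate does not by itself justify minimizing a criterion along a hierarchical CAP path. With polynomially many variables, AIC has excess risk $o(n)$ for nonoverlapping groups and for trees. With the loops of the ANOVA graph, the excess can be almost $n$.

The examples have clear limits. They use $p\gg n$, exponentially fine tuning of the design and one very large coefficient. They show that a general theory needs conditions on the design, and do not show that the failure is common. They also depend on searching the whole path. By inequality (8) below, the collapse is unlikely at any polynomial number of values of RSS fixed in advance.

Two questions remain open. For the ANOVA hierarchy we locate the critical number of main effects only between $n^2$ and $n^4$, up to logarithms. We also do not know whether the failure persists when interaction columns must be products of main effect columns.

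## A Appendix: Proofs for Section 3

**Proof of Proposition 1:** Write $\bar g=(g_1,\dots,g_m,g_*)$ and $P=\{\psi\le0\}$. Since $\varphi(0)=0$, we have $\psi(0)<0$. So $0\in P$, and at a boundary point $\theta$ the normal cone of $P$ is generated by $\partial\psi(\theta)$.

*Step 1: reduction to $P$.* Suppose that $\|g\|\le n$ and $n/W^2<\lambda\le1$. Let $\lambda\theta$ be the projection of $\bar g$ on $\lambda P$, and put $w=\bar g-\lambda\theta$. Since $0\in P$, we have $\|\theta\|<W^2$ and $\|w\|\le n$.

Write $K^\circ$ as a finite system $a_j'r\le1$ that includes $r_0\le1$, with $a_j=(a_{j0},\bar a_j)$. By (6), the normal cone of $P$ at $\theta$ is generated by the $\bar a_j$ of the constraints that are tight at $(1,\theta)$. By Carathéodory's theorem, $w=\sum c_j\bar a_j$ with $c_j\ge0$ and linearly independent such $\bar a_j$. There are finitely many independent subsets, so $|\sum c_ja_{j0}|\le M_0\|w\|$ for a constant $M_0$ depending only on $(T,X)$.

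The constraint $r_0\le1$ is also tight. Hence $(x,w)$ is normal to $K^\circ$ at $(1,\theta)$ whenever $x\ge M_0n$. Take $M\ge(M_0+1)n+1$. Then $x=Y_0-\lambda$ qualifies, and by (3),

$$Y-\hat\mu(\lambda)=\lambda(1,\theta),\qquad\widehat{\mathrm{df}}(\lambda)\le1+\dim(\text{normal cone of }P\text{ at }\theta).\tag{7}$$

For $\|g\|\le n$ and large $n$, we have $\psi(\bar g)\le n^2/2+bn-b^2<0$. Thus $\hat\mu(1)=(Y_0-1)e_0$ and $\widehat{\mathrm{df}}(1)\le1$. For all $g$, comparison with $g=0$ gives $\|\hat\mu(1)-\mu\|\le\|g\|+1$, because the fit is 1-Lipschitz. Therefore $R(1)\le2+o(1)$ and $\mathrm{df}(1)\le1+o(1)$.

*Step 2: aligning the coordinates.* We adapt the Fourier proof of Kronecker's theorem (Bohr and Jessen, 1932). Let $f=\eta/10$ and

$$H(x)=\frac2f\Big(1-\frac{\mathrm{dist}(x,2\mathbb Z)}f\Big)_+=\sum_{k\in\mathbb Z}c_ke^{\mathrm i\pi kx}.$$

Here $c_0=1$, all $c_k\ge0$, and $\sum c_k=2/f$. Let $\chi$ be the symmetric triangular density on $[1,2]$. Its characteristic function satisfies $\int|\hat\chi|=2\pi\chi(3/2)=4\pi$. Put

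$$Z=\int\chi(\tau)\prod_{i=1}^mH(\tau Qg_i)\,d\tau=\sum_{k\in\mathbb Z^m}c_{k_1}\cdots c_{k_m}\,\hat\chi\Big(\pi Q\sum_ik_ig_i\Big).$$

For $k\ne0$, the variable $\sum k_ig_i$ has density at most $(2\pi)^{-1/2}$, so the last factor has expected modulus at most $2/Q$. Hence $\mathbb E|Z-1|\le2(2/f)^m/Q\le2/n$.

Let $s_i(\tau)$ be the even integer nearest to $\tau Qg_i$. Let $J(\tau)$ count the indices $i$ for which $s_i(\tau)$ lies in $[-W,W]$ and is not exact. Define $Z'$ as $Z$ with the extra factor $J(\tau)$ in the integrand.

The Fourier series gives $\mathbb EH(\tau Qg_1)\le1+(2/f)e^{-Q^2}$, and the $m$-th power of this bound is at most 2 for large $n$. Each bump of $H$ has area 2, and $\tau Qg_i$ has density at most $1/(2Q)$. By independence,

$$\mathbb EZ'\le m\cdot2\cdot\frac{2\omega W}{2Q}\le2n\omega\log n .$$

By Markov's inequality, with probability tending to one, $Z\ge1/2$ and $Z'\le\frac12n\omega\log^2n$. Then some $\tau\in[1,2]$ satisfies

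$$|\tau Qg_i-s_i(\tau)|<f\ \text{ for all }i\le m,\qquad J(\tau)\le n\omega\log^2n .$$

Fix such a $\tau$, and write $v_i=\tau Qg_i$ and $s_i=s_i(\tau)$. We may also assume that $\|g\|_\infty\le\frac14\log n$ and $\sum_{i\le m}g_i^2=(1+o(1))m$. In particular, $|v_i|\le W/2$ and $\|g\|\le n$.

*Step 3: finding $\lambda$.* Every $(s',E)\in\Gamma$ satisfies $s'x-E\le x^2/2-(x-s')^2/2$. It follows that, for exact $s$,

$$\partial\varphi(x)=\{s\}\qquad\text{when }|x-s|<1/2 .$$

For $\alpha\in[\eta/4,4\eta]$, let $\theta_i$ be the unique solution of

$$v_i\in\alpha\theta_i+(1-\alpha)\,\partial\varphi(\theta_i).$$

It is continuous in $\alpha$ and nondecreasing in $v_i$. It equals $v_i$ when $v_i$ is an exact integer.

Each $v_i$ lies between two exact even integers at distance at most $\Delta=2\omega W+2=o(Q)$ from one another. By monotonicity, $\theta_i$ lies between the same two. Thus $|\theta_i-v_i|\le\Delta$ and $0\le\theta_i^2/2-\varphi(\theta_i)\le\Delta^2/2$. Uniformly in $\alpha$, both $\sum\theta_i^2$ and $2\sum\varphi(\theta_i)$ are $(1+o(1))\tau^2Q^2m$.

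Set

$$\lambda=\frac\alpha{\tau Q},\qquad t=\frac{1-\alpha}{\tau Q},\qquad\theta_*=\frac{g_*-tb}\lambda .$$

Then $\bar g-\lambda\theta\in t\,\partial\psi(\theta)$, and

$$\psi(\theta)=\sum_i\varphi(\theta_i)-\frac{b^2-b\tau Qg_*}\alpha=Q^2m\Big(\frac{\tau^2}2-\frac\eta\alpha+o(1)\Big).$$

This is negative at $\alpha=\eta/4$ and positive at $\alpha=4\eta$. Choose $\alpha$ with $\psi(\theta)=0$. Then $\lambda\theta$ is the projection of $\bar g$ on $\lambda P$. Also $n/W^2<\lambda\le1$ for large $n$, so (7) applies.

If $s_i$ is exact, then $\theta_i=s_i+(v_i-s_i)/\alpha$, because this number is within $f/\alpha\le2/5$ of $s_i$. In that case $\partial\varphi(\theta_i)$ is a single point. So $\partial\psi(\theta)$ spans at most $1+J(\tau)$ dimensions, and $\widehat{\mathrm{df}}(\lambda)\le2+J(\tau)$. Finally,

$$\mathrm{RSS}(\lambda)=\lambda^2+\lambda^2\sum_{i\le m}\theta_i^2+(g_*-tb)^2\le1+(1+o(1))(16\eta^2+\eta)m\le6\eta n .\qquad\square$$

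**Proof of Lemma 1:** Put $\zeta_j=B^j(u_j+v_j)$. Expanding $s^2$ gives

$$E-\frac{s^2}2=\frac12\sum_j\zeta_j^2-\sum_{i<j}\zeta_i\zeta_j .$$

This vanishes when $v=-u$. Otherwise let $l$ be the largest index with $\zeta_l\ne0$, and put $\sigma_j=\sum_{i<j}\zeta_i$. The expression equals

$$\frac12(\zeta_l-\sigma_l)^2-2\sum_{j<l}\zeta_j\sigma_j .$$

We have $|\zeta_j|\le2qB^j$, and so $|\sigma_j|\le2qB^j/(B-1)=(1-1/a)B^j$. Since $|\zeta_l|\ge B^l$, the first term is at least $B^{2l}/(2a^2)$. The absolute value of the second is at most

$$2(B-1)\sum_{j<l}B^{2j}\le\frac{2B^{2l}}{B+1}<\frac{B^{2l}}{2a^2}.$$

Hence $E\ge s^2/2$.

Let $W=B^L-1$. The even integers in $[-W,W]$ are the numbers $2\sum B^ju_j$ with digits $|u_j|\le2a^2$. Such a number is exact if all $|u_j|\le q$, as we see by taking $v=-u$. This excludes $4a=(B-1)/a$ values of each digit. So at most $L(B-1)B^{L-1}/a\le LW/a$ of the numbers are not exact. $\square$

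**Proof of Theorem 1:** We apply Proposition 1 with $\eta_0=\eta^2/36$ in place of $\eta$. Let $a=\lfloor\sqrt d/n\rfloor$, and let $L$ be the least integer with $W=B^L-1\ge n^2(20/\eta_0)^n$. Then $L\le C_\eta n/\log n$. For $\omega=L/a$ we get

$$\omega\log n\to0,\qquad n\omega\log^2n\le C_\eta\frac{n^3\log n}{\sqrt d}.$$

*Binary variables.* In Lemma 1, write $u_j=-q+\sum_{k=1}^{2q}x_{jk}$ with $x_{jk}\in\{0,1\}$. Replace $u_j^2$ by

$$q^2+\sum_{k=1}^{2q}\big(2(k-q)-1\big)x_{jk}.$$

The coefficients increase with $k$, so this is at least $u_j^2$, with equality when the ones come first. Do the same for $v_j$. This leaves $\varphi$ unchanged, and the cross terms of $-E$ now come only from the products $u_iv_j$, which have positive coefficients. Taking one copy for each of the $m$ coordinates, we obtain

$$\psi(\theta)=\max_x\Big\{\ell_o(\theta)+\sum_h\ell_h(\theta)x_h+\sum_{h<h'}J_{hh'}x_hx_{h'}\Big\}.$$

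Here $x$ has $4qLm$ binary entries, the functions $\ell$ are affine, and $J_{hh'}\ge0$.

Add a binary variable $x_o$, and define

$$\Phi_\theta=\ell_o(\theta)x_o+\sum_h(\ell_h(\theta)-\Lambda)x_h+\Lambda\sum_hx_ox_h+\sum_{h<h'}J_{hh'}x_hx_{h'} .$$

Take $\Lambda>0$ so large that $\Phi_\theta<0$ whenever $\|\theta\|\le W^2$, $x_o=0$ and $x\ne0$. For such $\theta$, $\max\Phi_\theta=\max(0,\psi(\theta))$.

*The design.* Assign a main effect to each binary variable, and reserve one more, the *anchor*. This uses $2+4qLm\le a^2n^2\le d$ main effects for large $n$.

Each linear term of $\Phi_\theta$ now corresponds to a main effect, and each cross term with positive coefficient to an interaction. For such a variable $j$, let $w_j(\theta)$ be the coefficient, and define its column by the identity

$$X_j'(1,\theta)=1+\epsilon\,w_j(\theta)\qquad\text{for all }\theta .$$

Choose $\epsilon>0$ so small that these numbers are positive for $\|\theta\|\le W^2$. Give the anchor the column $e_0$, and all remaining variables the column $e_0/2$. Let $\beta^*$ equal $M$ on the anchor and zero elsewhere.

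Condition (4) for the anchor alone gives $r_0\le1$. At $r=(1,\theta)$, the anchor contributes zero to the sum in (4), and each variable with column $e_0/2$ contributes $-1/2$. A best closed set omits the latter and includes every available interaction of positive weight. So the maximum over closed sets is $\epsilon\max(0,\psi(\theta))$. This proves (6), and Proposition 1 gives $R(1)\le3$ and part (b).

*Selection.* When $\|g\|\le n$, the residual at $\lambda=1$ is $r=(1,\bar g)$, with $\psi(\bar g)<0$. The only nonempty closed set with equality in (4) is then the anchor alone. Every solution satisfies $r'X\hat\beta=T(\hat\beta)$, so by (2) it is supported on the anchor. Its fit is $(Y_0-1)e_0$, which is almost surely nonzero. This proves (a).

In both cases of (c), the point in (b) has $\kappa\,\widehat{\mathrm{df}}=o(n)$. Hence $\mathrm{RSS}(\hat\lambda)\le7\eta_0n$. With probability tending to one,

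$$\|\hat\mu(\hat\lambda)-\mu\|^2\ge\big(\|g\|-\sqrt{7\eta_0n}\big)^2\ge(1-6\sqrt{\eta_0})\,n=(1-\eta)n .$$

Any fit in the true model has $\mathrm{RSS}\ge\|\bar g\|^2=(1+o(1))n$, so that model is not selected. $\square$

**Proof of Theorem 2:** Keep $\eta_0=\eta^2/36$. Let $W=2^{L-1}$ be the least power of two exceeding $n^2(20/\eta_0)^n$, so that $L\le C_\eta n$. It suffices to represent a $(W,0)$-parabola in each class. Proposition 1 and the last paragraph above then give all the claims.

*(i)* We use the sawtooth approximation of the square (Yarotsky, 2017; Beach et al., 2022), which is related to the folding construction of Ben-Tal and Nemirovski (2001). Let $\mathrm{tent}(x)=2\min(x,1-x)$, and consider the polytope

$$\Pi=\{w\in[0,1]^{L+1}:\ w_j\le\mathrm{tent}(w_{j-1}),\ 1\le j\le L\}.$$

On $\Pi$ define

$$s=2^Lw_0-W,\qquad E=\frac{W^2}2-\frac{4^L}2\sum_{j=1}^L4^{-j}w_j .$$

The function $h(x)=x-x^2$ satisfies $4h(x)=\mathrm{tent}(x)+h(\mathrm{tent}(x))$, and $x+h(x)$ increases on $[0,1]$. So $4h(w_{j-1})\ge w_j+h(w_j)$ on $\Pi$. Iterating gives $h(w_0)\ge\sum_{j\ge1}4^{-j}w_j$, which says that $E\ge s^2/2$. Equality holds when $w_0\in2^{-L}\mathbb Z$ and all $w_j=\mathrm{tent}(w_{j-1})$.

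At a vertex of $\Pi$, the number $s$ is an integer. To see this, take the longest initial segment $w_0,\dots,w_j$ that follows the tent map. If none of its entries were 0 or 1, the segment could be moved linearly in both directions within $\Pi$. So one entry is 0 or 1, which forces $w_0\in2^{-L}\mathbb Z$. Therefore

$$\max_\Pi(s\theta-E)=\varphi_W(\theta):=\max_{s\in\mathbb Z,\ |s|\le W}(s\theta-s^2/2),$$

which is a $(W,0)$-parabola.

To encode $\Pi$, use variables $w_j,\bar w_j$ for $0\le j\le L$ and $y_j,y_j'$ for $1\le j\le L$. The *full* groups are $\{w_j,\bar w_j\}$ and $\{y_j,y_j',\bar w_j\}$. The other groups pair each of $y_j,y_j'$ with each of $w_{j-1},\bar w_{j-1}$. Consider the nonnegative vectors with all group sums at most one and all full group sums equal to one. Their $w$ coordinates range exactly over $\Pi$.

Take $m$ copies, and add one variable that forms a full group by itself. Let $T'$ be the largest $L_1$ norm of a group, and let $c$ be the average of the indicators of the full groups. Each variable lies in a full group. So the face $\{c'\beta=1\}$ of the unit ball of $T'$ consists of the vectors just described, with the added variable equal to one.

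Using that variable for the terms not involving $w$, we can write $\psi(\theta)$ as the maximum of $\ell(\theta)'\beta$ over this face, with $\ell$ affine. The ball has finitely many vertices. For small $\epsilon>0$ and all $\|\theta\|\le W^2$, it follows that

$$\max_{T'(\beta)\le1}(c+\epsilon\,\ell(\theta))'\beta=1+\epsilon\,\psi(\theta).$$

Define the columns by $X'(1,\theta)=c+\epsilon\,\ell(\theta)$. Finally, add to every group an anchor $\beta_0$ with column $e_0$. The penalty becomes $|\beta_0|+T'(\beta)$ and represents $\varphi_W$. Its size is at most $CmL$.

*(ii)* We have

$$\varphi_W(\theta)=\frac12\sum_{j=-W}^{W-1}\Big|\theta-j-\frac12\Big|-\frac{W^2}2 .$$

One group is an anchor with column $e_0$. The other has $2mW+1$ columns, whose inner products with $(1,\theta)$ are

$$\frac\epsilon2\Big(\theta_i-j-\frac12\Big)\qquad\text{and}\qquad1+\epsilon\Big(b\theta_*-b^2-\frac{mW^2}2\Big).$$

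For small $\epsilon$ and $\|\theta\|\le W^2$, their absolute values sum to $1+\epsilon\psi(\theta)$. The dual of the $L_\infty$ norm is the $L_1$ norm, so (6) holds. $\square$

## B Appendix: Proofs for Section 4

Projecting $Y$ on the column space of $X$ changes RSS by a quantity free of $\lambda$. In Lemma 3 and in the proofs of Theorem 3 and Corollary 1 we therefore work in that space, whose dimension is at most $n$.

We index the path by the norm of the residual. For $\rho>0$, let $t_\rho(y)$ be the least $t\ge0$ with $\mathrm{dist}(y,tK)\le\rho$. Let $\mu_\rho(y)$ be the projection of $y$ on $t_\rho(y)K$, and put $k_\rho=k(\mu_\rho)$. The next change of variables is in the spirit of Steiner formulas (see McCoy and Tropp, 2014).

**Lemma 3** *Fix $\rho>0$, $c>0$ and a vector $v$. With $\xi=(c-1)(\mu_\rho(Y)-v)$,*

$$\mathbb E\Big[c^{k_\rho}\exp\big(-g'\xi-\|\xi\|^2/2\big)\Big]\le1 .$$

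**Proof of Lemma 3:** We first show that $\Psi(y)=y+(c-1)(\mu_\rho(y)-v)$ is injective. The convex sets $K_t=v+c(tK-v)$ increase with $t$. For $t=t_\rho(y)$, the projection of $\Psi(y)$ on $K_t$ is $v+c(\mu_\rho(y)-v)$, with residual $r=y-\mu_\rho(y)$. We have $\|r\|\le\rho$, with equality if $t>0$.

Suppose that $\Psi(y)=\Psi(\tilde y)$, with indices $t\le\tilde t$. If $t<\tilde t$, the common image is at distance exactly $\rho$ from $K_{\tilde t}$ and at most $\rho$ from its subset $K_t$. So the two projections coincide, as they also do when $t=\tilde t$. Hence $\mu_\rho(y)=\mu_\rho(\tilde y)$ and $y=\tilde y$.

On the set where $\mu_\rho=0$, the map $\Psi$ is a translation. Partition the remaining $y$ by the smallest face $F$ containing $\mu_\rho/\|\mu_\rho\|_K$, and let $V$ be its span. The function $x\mapsto r'x$ is a positive constant on $F$. So the component of $r$ in $V$ is a positive multiple of a unit vector $\nu_F$ depending only on $F$. Write $y=y_V+y_\perp$. Since $r_\perp=y_\perp$ and $\|r\|=\rho$,

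$$\mu_\rho(y)=y_V-\big(\rho^2-\|y_\perp\|^2\big)^{1/2}\nu_F .$$

On this piece, $\Psi$ translates $y_\perp$ by a constant and acts on each fiber parallel to $V$ as a homothety of ratio $c$. By Fubini's theorem it multiplies volumes by $c^{\dim V}$.

By injectivity, $\int c^{k_\rho(y)}\phi(\Psi(y))\,dy\le1$ for any probability density $\phi$. Take the density of $Y$. $\square$

**Proof of Theorem 3:** We use Lemma 3 twice. First take $v=\mu$ and $c=1-\varepsilon$, and put $h_\rho=\mu_\rho-\mu$. Since $-\log(1-\varepsilon)\le\varepsilon+\varepsilon^2$, Markov's inequality gives

$$\mathbb P\Big(g'h_\rho>\frac\varepsilon2\|h_\rho\|^2+(1+\varepsilon)k_\rho+\frac x\varepsilon\Big)\le e^{-x}.\tag{8}$$

Next take $\delta>0$ and $c=1+1/(2n\delta)$. If $\|g\|\le n$ and $\|\mu_\rho-v\|\le2\delta$, then $\|\xi\|\le1/n$, and the exponential in Lemma 3 is at least $e^{-2}$. So for all $j\ge0$,

$$\mathbb P\big(\|g\|\le n,\ \|\mu_\rho-v\|\le2\delta,\ k_\rho\ge j\big)\le e^2(2n\delta)^j .\tag{9}$$

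Choose

$$\ell=\frac{8\log n}\varepsilon+\sqrt{\varepsilon\log N},\qquad\delta=e^{-\ell},\qquad A=8+\frac{2\log N}\ell .$$

Let $\rho^2$ range over the grid $\delta^2\{1,\dots,\lceil n^2/\delta^2\rceil\}$, which has at most $\delta^{-3}$ points. For each of the $N$ subspaces $V$, take a $\delta$-net of $\{x\in V:\|x-\mu\|\le2n\}$ with at most $(5n/\delta)^{\dim V}$ points.

Apply (8) with $x=4\ell$ at every grid value. Apply (9) at every grid value and every net point $v$ of every $V$, with $j=(1+\varepsilon)\dim V+A$. Our choices give

$$\frac{5n}\delta(2n\delta)^{1+\varepsilon}\le20n^3\delta^\varepsilon\le1,\qquad(2n\delta)^A\le\delta^{A/2}=\frac{\delta^4}N .$$

So all these events have total probability at most $(1+e^2)\delta$. Let $\Omega$ be the event that none occurs and $\|g\|\le n$. Then $\mathbb P(\Omega^c)\le Cn^{-3}$.

On $\Omega$, consider any $\lambda$ with $\mathrm{RSS}(\lambda)\le n^2$. Put $h=\hat\mu(\lambda)-\mu$, so that $\|h\|\le2n$. Let $\rho^2$ be the least grid value that is at least $\mathrm{RSS}(\lambda)$. Then $\mu_\rho$ belongs to the set $tK$ on which $\hat\mu(\lambda)$ is the projection of $Y$. Hence

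$$\|\mu_\rho-\hat\mu(\lambda)\|^2\le\|Y-\mu_\rho\|^2-\mathrm{RSS}(\lambda)\le\delta^2 .$$

The fit $\hat\mu(\lambda)$ lies in one of the subspaces $V$ with $\dim V\le\widehat{\mathrm{df}}(\lambda)$. So $\mu_\rho$ is within $2\delta$ of a net point of $V$, and $k_\rho\le(1+\varepsilon)\widehat{\mathrm{df}}(\lambda)+A$.

Insert this in the bound from (8). Replacing $h_\rho$ by $h$ costs at most one. We get

$$g'h\le\frac\varepsilon2\|h\|^2+(1+3\varepsilon)\,\widehat{\mathrm{df}}(\lambda)+\mathcal R,\tag{10}$$

where

$$\mathcal R=2A+\frac{4\ell}\varepsilon+1\le C\Big(\sqrt{\frac{\log N}\varepsilon}+\frac{\log n}{\varepsilon^2}\Big).$$

Comparison with $\lambda=0$ gives $\mathrm{RSS}(\hat\lambda)\le\kappa n\le n^2$. With $\hat h=\hat\mu(\hat\lambda)-\mu$, we have the identity

$$(1-\varepsilon)\|\hat h\|^2=\Big[\mathrm{RSS}(\hat\lambda)+\kappa\,\widehat{\mathrm{df}}(\hat\lambda)-\|g\|^2\Big]+\Big[2g'\hat h-\varepsilon\|\hat h\|^2-\kappa\,\widehat{\mathrm{df}}(\hat\lambda)\Big].$$

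The first bracket is at most its value at any fixed $\lambda>0$, whose expectation is $R(\lambda)+(\kappa-2)\mathrm{df}(\lambda)$. On $\Omega$, (10) bounds the second bracket by $(2+6\varepsilon-\kappa)_+n+2\mathcal R$. On $\Omega^c$ it is at most $2\|g\|(\|g\|+n)$, which contributes at most $C$ by the Cauchy–Schwarz inequality. $\square$

**Proof of Corollary 1:** Take $\varepsilon^3=(\log N+n\log n)/n^2$. If $\varepsilon\le1/4$, each remainder in Theorem 3 is at most $C\varepsilon n$. Letting $\lambda\to0$ shows that $\inf R\le n$, so dividing by $1-\varepsilon$ costs at most another $C\varepsilon n$. If $\varepsilon>1/4$, then $\mathrm{RSS}(\hat\lambda)\le2n$ gives $\mathbb E\|\hat h\|^2\le6n\le24\varepsilon n$. $\square$

**Proof of Lemma 2:** *(a)* The subdifferential of $T$ at $\beta$ is determined by the signs of $\beta$, the coordinates of largest modulus in each group, and the groups of largest norm. There are at most $3^p2^S2^S\le12^S$ possibilities. This bounds the number of proper faces of the unit ball, including the empty face. A linear image has no more faces.

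For the other parts, recall that $M$ affine functions on $\mathbb R^n$ take at most $(2M+1)^n$ sign patterns, zeros included. Every proper face of $K$ is $F(r)$ for some $r\in K^\circ$. Put $z=X'r$, and call $\beta$ *tight* if $z'\beta=T(\beta)$. The cone over $F(r)$ is the image of the tight vectors under $X$.

*(b)* The tight vectors are determined by the signs of the $z_j$ and of the numbers $\|z_{\mathcal G_k}\|_1-1$. Once the first signs are fixed, these numbers are affine in $r$. So $N\le(2p+1)^{2n}$.

*(c)* Call a closed set *balanced* if equality holds in (4). These are the maximizers of the sum in (4). By (2), $\beta$ is tight exactly when each $A_u$ is balanced and $\beta^u$ agrees with $\mathrm{sign}(z)$ on $A_u\cap\{z_j\neq0\}$. So $F(r)$ is determined by the signs of $z$ and the family of balanced sets.

On a forest, define

$$h_j=|z_j|-1+\sum_{i\text{ child of }j}(h_i)_+ .$$

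A closed set is a maximizer exactly when the following holds for each root $j$ and each child $j$ of a member: $j$ is included if $h_j>0$ and excluded if $h_j<0$. It is thus enough to count the joint sign patterns of $z$ and $h$.

First fix the signs of $z$. Give $j$ the rank $\lfloor\log_2|D(j)|\rfloor$. At most one child of a node has the same rank, so the nodes of each rank form disjoint chains. Process the ranks in increasing order.

Suppose that earlier rounds have identified each $(h_i)_+$ of lower rank with an affine function of $r$. Attach to each node of the current rank the affine function $|z_j|-1+\sum(h_i)_+$, summed over its children of lower rank. Then $h_j$ is the largest sum of these functions over a chain segment starting at $j$. The signs of all segment sums, at most $p^2$ in number, determine a largest one and its sign. There are at most $\log_2p+2$ rounds in all, so

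$$N\le(2p^2+1)^{n(\log_2p+2)} .$$

*(d)* Let $x\ne0$, and let $F=F(r)$ be the smallest face containing $x/\|x\|_K$. Write $x=X\beta$ with $\beta$ tight. As in (c), each $\beta^u$ is tight and each $A_u$ is balanced. The sets $I_u$ of main effects in $A_u$ are nested, so they are initial segments of one ordering of the main effects.

For a set $I$ of main effects, let $a_I$ equal $\mathrm{sign}(z)$ on $I$ and on the interactions within $I$ that have $|z_j|>1$, and zero elsewhere. Being a maximizer, $A_u$ contains all interactions within $I_u$ with $|z_j|>1$, and none with $|z_j|<1$. So $\beta^u-a_{I_u}$ is supported on two kinds of members of $A_u$: main effects with $z_j=0$ and interactions with $|z_j|=1$.

For such a $j$, the vector $\mathrm{sign}(z)\mathbf 1_{A_u}$ is tight. It stays tight when its $j$-th entry is changed from 0 to 1 in the first case, or from $\pm1$ to 0 in the second. Hence $X_j\in\mathrm{span}\,F$, and consequently $Xa_{I_u}\in\mathrm{span}\,F$.

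List the $p$ columns of $X$ and the $d$ vectors $Xa_I$ for nonempty initial segments $I$. By (2), $x$ lies in the span of those listed vectors that belong to $\mathrm{span}\,F$. This subspace has dimension at most $k(x)$ and is spanned by at most $n$ listed vectors. The list is determined by the ordering and the signs of $z_j$ and $z_j\pm1$. Therefore

$$N\le d!\,(6p+1)^n(d+p+1)^n .\qquad\square$$
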